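# Linear Programming with Inexact Data is NP-Hard: A Direct Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rohn showed that it is NP-hard to decide whether a linear program has an optimal solution for every choice of its data from given intervals. We prove this by one short reduction from satisfiability. The proof uses no duality, no convexity argument and no result of interval analysis. The instances have an exact matrix, an exact objective, and all bounds in {0, 1, 2}.

**Keywords**

Linear programming, interval data, satisfiability, NP-hardness

## 1 Introduction

Let $A^I=[\underline A,\overline A]$ be an $m\times n$ interval matrix with $m\le n$, and let $b^I=[\underline b,\overline b]$ and $c^I=[\underline c,\overline c]$ be interval vectors of matching dimensions. They determine the linear programming (LP) problems

$$\min\{c^Tx;\ Ax=b,\ x\ge 0\}, \tag{1.1}$$

one for each choice of

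$$A\in A^I,\quad b\in b^I,\quad c\in c^I. \tag{1.2}$$

Inequalities between vectors or matrices are taken entry by entry. We ask whether every one of these problems has an optimal solution.

Rohn gave a finite but exponential test for this property [9], and later proved that deciding it is NP-hard [10]. His proof characterizes feasibility of the whole family by the Farkas lemma. It then uses the Oettli–Prager theorem to pass to regularity of interval matrices, whose NP-hardness is a separate theorem of Poljak and Rohn [8]. A textbook treatment is in [2, Chapters 2 and 3]. Garajová, Hladík and Rada [4] showed that the hardness persists when the matrix is exact. To our knowledge, these later proofs also go through the Farkas lemma, reaching a system with absolute values whose hardness must be established separately.

For an exact matrix, feasibility of the whole family means that the box $b^I$ lies in the cone spanned by the columns of $A$. Freund and Orlin [3] proved that containment of a polyhedron given by inequalities in one given by generators is co-NP-complete. Related results for quantified linear programs are due to Subramani [11].

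Thus neither the theorem nor its restriction to exact matrices is new. The contribution of this note is the proof in section 2, which starts from satisfiability and never leaves the primal problem. The right-hand side represents a truth assignment, and a clause violated by that assignment supplies a feasible point explicitly. Two familiar ideas are used. One is the encoding of clauses as columns, known from qualitative matrix theory (Klee, Ladner and Manber [7]; Ando and Brualdi [1]), where the assignment appears as the sign pattern of a dual vector. The other is the rounding of a fractional truth assignment. Section 3 records some consequences of the construction.

## 2 Main result

The only outside fact we need is Cook's theorem: satisfiability of Boolean formulas in conjunctive normal form is NP-complete [5]. As in [10], the reduction sends "yes" to "no". NP-hardness is therefore meant in the Turing sense, and under many-one reductions the problem is co-NP-hard. We write $e$ for an all-ones vector of the appropriate dimension.

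**Theorem 1** *The decision problem below is NP-hard.*

**Instance.** *$A^I$, $b^I$, $c^I$ with rational bounds, $m\le n$.*

**Question.** *Is the minimum in (1.1) attained for every choice (1.2)?*

*It is NP-hard already for instances with $\underline A=\overline A$, $\underline c=\overline c=0$ and all bounds in $\{0,1,2\}$.*

**Proof.** 0) Let $F$ be a formula with clauses $C_1,\dots,C_r$ ($r\ge1$) in the variables $v_1,\dots,v_k$. Define $k\times r$ zero-one matrices $P$ and $N$ by

$$P_{ij}=1 \iff v_i\in C_j,\qquad N_{ij}=1\iff \neg v_i\in C_j .$$

Take the LP problems with zero objective, unknown $x=(u,y,z)\ge0$, and constraints

$$\begin{pmatrix}P&I&0\\ P+N&I&I\\ e^T&0&0\end{pmatrix}\begin{pmatrix}u\\y\\z\end{pmatrix}=\begin{pmatrix}d\\2e\\1\end{pmatrix},\qquad d\in[0,2e]. \tag{2.1}$$

This is an instance of the stated kind, with $m=2k+1\le 2k+r=n$, and it is built in polynomial time. The first two block rows say that $y=d-Pu$ and $z=2e-d-Nu$. Hence the problem belonging to $d$ has an optimal solution exactly when some $u$ satisfies

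$$Pu\le d,\qquad Nu\le 2e-d,\qquad e^Tu=1,\qquad u\ge0. \tag{2.2}$$

We show that (2.2) is solvable for all $d\in[0,2e]$ if and only if $F$ is unsatisfiable, which proves the theorem.

1) Suppose that an assignment satisfies $F$. Put $d_i=0$ if $v_i$ is true and $d_i=2$ if $v_i$ is false, and assume that $u$ solves (2.2). Each clause $C_j$ contains a true literal.

- If this literal is $v_i$, then $u_j\le(Pu)_i\le d_i=0$.
- If it is $\neg v_i$, then $u_j\le (Nu)_i\le 2-d_i=0$.

Thus $u=0$, contradicting $e^Tu=1$.

2) Suppose that $F$ is unsatisfiable, and let $d\in[0,2e]$ be arbitrary. Declare $v_i$ true exactly when $d_i<1$. Some clause $C_j$ is false under this assignment.

- If $P_{ij}=1$, then $v_i$ is false, so $d_i\ge1$.
- If $N_{ij}=1$, then $v_i$ is true, so $2-d_i>1$.

Since $d$ and $2e-d$ are nonnegative, it follows that the $j$th column of $P$ is at most $d$ and the $j$th column of $N$ is at most $2e-d$. So the $j$th unit vector solves (2.2). ∎

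## 3 Concluding remarks

The proof shows that feasibility of all problems in the family is already NP-hard to decide. Every nonnegative solution of (2.1) has entries at most 2, so the feasible sets are compact, and the reduction works with any objective interval $c^I$. Since all numbers in (2.1) are at most 2, the hardness holds in the strong sense.

The observation in [10] that the intervals may be arbitrarily narrow is also recovered. Fix a rational $\varepsilon>0$ and multiply the right-hand side of (2.1) by $\varepsilon/2$. This only rescales the solutions, and it leaves $A$ and $c$ exact and every interval in $b^I$ of width at most $\varepsilon$.

Finally, let $p$ be the number of equations containing an inexact coefficient. As noted in [10], the test of [9] needs one LP problem and $2^p$ feasibility checks, so it runs in time $2^p$ times a polynomial in the input length. In (2.1) we have $p=k$, the number of Boolean variables. An algorithm with $(2-\delta)^p$ in place of $2^p$, for a fixed $0<\delta<1$, would therefore decide satisfiability in time $(2-\delta)^k$ times a polynomial in the length of the formula. For each fixed clause size there are only polynomially many distinct clauses in $k$ variables, so this would refute the Strong Exponential Time Hypothesis [6]. Under that hypothesis, the base 2 in the running time of Rohn's test cannot be lowered by any algorithm.
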